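\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gr}{grank}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{The Gramian Rank of a Tensor:\\ Sharp Asymptotic Bounds and Hardness of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real symmetric tensor of order $2d$ is Gramian if it is a positive combination of powers of real vectors. Its Gramian rank is the least number of terms in such a combination. For every fixed $d\ge2$ we determine asymptotically how far this rank can be from the symmetric rank, and how well it can be approximated in the worst case.

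The largest Gramian rank of a Gramian tensor of symmetric rank at most $s$ is $(1+o(1))s^2/\binom{2d}{d}$. For a Gramian tensor of size $n+1$ with positive definite moment matrix, the Gramian rank lies between $\binom{n+d}{d}$ and $\binom{n+2d}{2d}$. We prove that it is NP-hard to tell whether it is within a factor $1+\varepsilon$ of the lower bound or within a factor $1-\varepsilon$ of the upper bound. Deciding whether the moment matrix of a Gramian tensor has a flat extension is NP-hard as well. Finally, for $n(d-1)>2d$ we give an open set of decompositions of length $\binom{n+d}{d}-n$, almost all of them unique, for which trace minimization at any order above $n(d-1)$ almost always returns rank at least $\binom{n+2d}{2d}-n\binom{n+d}{d}+\binom n2$.
\end{abstract}

\section{Introduction}

\subsection{Background}

Let $\A$ be a real symmetric tensor of order $2d$ and size $(n+1)\times\cdots\times(n+1)$. Throughout, $d\ge 2$. We write $R_k$ for the real polynomials of degree at most $k$ in $n$ variables, and $N_k:=\dim R_k=\binom{n+k}{k}$.

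\begin{definition}
Consider the decompositions
\begin{equation}\label{decomp}
\A=\sum_{t=1}^r\lambda_t v_t^{\otimes 2d},\qquad \lambda_t\neq0,\quad v_t\ne0 .
\end{equation}
The least length $r$ of a complex decomposition is the \emph{symmetric rank} of $\A$, and the least length of a real one is its \emph{real rank}. A real decomposition with all $\lambda_t>0$ is \emph{Gramian}. If one exists, we call $\A$ \emph{Gramian}, and the least length of one is the \emph{Gramian rank} $\gr(\A)$.
\end{definition}

The entries of $\A$ form a moment matrix $M_d$ of size $N_d$. Its rank $\rho(\A)$ is a lower bound for all three ranks, and Carath\'eodory's theorem gives $\gr(\A)\le N_{2d}$. In the language of numerical integration, a real decomposition is a cubature rule of degree $2d$, and a Gramian decomposition is a rule with positive weights.

Skau and Szanto \cite{SS} proposed to compute the Gramian rank by semidefinite programming. They look for a flat extension $M_{d+1}$ of $M_d$ by minimizing the trace, and they give cases where this works. They remark that the Gramian rank can be much larger than the symmetric rank. They also ask whether the relaxation succeeds when the decomposition is unique, and what rank it returns when it fails.

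Behind these questions are two basic ones. How many more terms can positivity require? And how much can any efficient method learn about the Gramian rank beyond the number $\rho(\A)$? We answer both in the worst case, with sharp leading constants. For each fixed $d\ge2$ we prove the following.

\begin{itemize}
\item The largest Gramian rank of a Gramian tensor of symmetric rank at most $s$, in any dimension, is $(1+o(1))s^2/\binom{2d}{d}$ as $s\to\infty$ (Corollary~\ref{cor:gap}). The tensors that reach this value have a minimal real decomposition with a single negative weight.

\item For every $\varepsilon>0$ it is NP-hard to distinguish $\gr(\A)\le(1+\varepsilon)N_d$ from $\gr(\A)\ge(1-\varepsilon)N_{2d}$ (Theorem~\ref{thm:hard}). This holds for inputs that are known to be Gramian, to have $M_d\succ0$, and to have real rank at most $(1+\varepsilon)N_d$. The lower bound survives inverse polynomial perturbations. So unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm has an asymptotically better approximation ratio than the one that outputs $\rank M_d$.

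\item The truncated Gramian flat extension problem of \cite{SS} is NP-hard, even for Gramian inputs (Theorem~\ref{thm:flat}).

\item Let $n(d-1)>2d$ and $r=N_d-n$. There is an open set of Gramian decompositions of length $r$, almost all of them unique, that trace minimization misses at every order of extension. For almost all of them, and at all orders above $n(d-1)$, every optimal matrix has rank at least $N_{2d}-nN_d+\binom n2$ (Theorem~\ref{thm:trace}). As $n\to\infty$ this is $(1-o(1))r^2/\binom{2d}{d}$.
\end{itemize}

\subsection{Related Work}

The Gramian rank is the \emph{width} studied by Reznick \cite{Rez}, and its maximum for given $n$ and $d$ is a Carath\'eodory number. The closest earlier result is due to di Dio and Kummer \cite{dDK}. Using measures on grids and complete intersections, they show that some moment sequences need $N_{2d}-nN_d+\binom n2$ atoms. We use the same kind of support and reach the same number. What is new is that our tensors have symmetric rank only $N_d-n+1$.

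Signed measures and the real rank are compared in \cite{dDS}. The real rank is at most twice the generic rank \cite{BT}, which is about $N_{2d}/(n+1)$ \cite{AH}. Together with \cite{dDK} this gives Gramian rank of order $s^{1+1/(2d-1)}$ at real rank at most $s$. We show that the true exponent is $2$.

Flat extensions were introduced by Curto and Fialkow \cite{CF} and applied to tensors in \cite{BCMT}. Efficient methods for tensors of low rank are analyzed in \cite{SS,GKT,SLK,KY}. Concrete flat extension criteria are known for special supports, such as certain cubic curves \cite{BZ}. Fawzi and Parrilo \cite{FP} give convex lower bounds for ranks of this type.

Hillar and Lim \cite{HL} prove that it is NP-hard to recognize Gramian tensors, which leaves open how well one can estimate the rank of a tensor known to be Gramian. The symmetric rank is NP-hard to compute \cite{Shi}, and the tensor rank is NP-hard to approximate within a constant factor close to $1$ \cite{Swe}. Hardness results for matrix rank minimization, such as \cite{GRT}, rely on the freedom to choose the linear constraints. In the flat extension problem these constraints are fixed and only the moments vary.

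We borrow several ideas. Averaging over the levels of a cube goes back to Minsky and Papert \cite{MP}, and divided differences across these levels are a standard source of dual polynomials \cite{Spa}. Functionals with one negative weight on a complete intersection were used by Blekherman \cite{Ble} to separate nonnegative forms from sums of squares. The four points in Lemma~\ref{lem:clause} follow the pattern of the three-qubit unextendible product basis of Bennett et al.\ \cite{UPB}.

\section{Preliminaries}

We identify $\A$ with the linear functional $L$ on $R_{2d}$ whose moments $L(x^\alpha)$ are the entries of $\A$. By homogenization, $L$ also acts on forms of degree $2d$ in $n+1$ variables, and $v^{\otimes 2d}$ acts as evaluation at $v$. For $v=(1,z)$ this is the point mass $\delta_z$. Measures are finitely supported, and may be signed unless we call them positive. A finite set is \emph{independent in degree $k$} if its point masses are linearly independent on $R_k$.

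For a functional $L$ on $R_{2k}$ we put $M_k(L)=[L(x^{\alpha+\beta})]_{|\alpha|,|\beta|\le k}$. A \emph{flat extension} of $M_d\succeq0$ is a positive semidefinite moment matrix $M_{d+1}$ that extends it and has the same rank.

\begin{thm}[Curto and Fialkow \cite{CF}]\label{thm:CF}
A matrix $M_d(L)\succeq0$ has a flat extension if and only if $L$ is given by a positive measure on $\R^n$ with exactly $\rank M_d(L)$ atoms.
\end{thm}

For $k\ge d+1$, the \emph{relaxation of order $k$} is
\[
(\mathcal P_k)\qquad \min\ \trace M_k(L')\quad\text{subject to}\quad L'|_{R_{2d}}=L,\quad M_k(L')\succeq0 .
\]
The program studied in \cite{SS} is $(\mathcal P_{d+1})$. We will use two standard facts.

\begin{lem}\label{lem:support}
Consider a decomposition \eqref{decomp}.
\begin{enumerate}
\item[(a)] We have $r\ge\rho(\A)$, with equality if and only if the $v_t^{\otimes d}$ are linearly independent. If the decomposition is Gramian, then $\rho(\A)$ is the dimension of their span.
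\item[(b)] Suppose that it is Gramian and that a real form $g$ of degree at most $d$ vanishes at all $v_t$. Then $g$ vanishes at the vectors of every Gramian decomposition of $\A$, and at those of every complex decomposition of length $\rho(\A)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $M_d=V^T\Lambda V$, where $\Lambda=\operatorname{diag}(\lambda_t)$ and the rows of $V$ list the monomials of degree $d$ in the $v_t$. So $\rho(\A)\le\rank V\le r$. If the decomposition is Gramian, or if the rows of $V$ are independent, then $\ker M_d=\ker V$. This gives (a). In (b), all multiples of $g$ of degree $d$ lie in $\ker M_d$, so they vanish at the vectors of the other decomposition.
\end{proof}

The \emph{level} $\sigma$ of the cube $\{0,1\}^K$ is the set of points with coordinate sum $\sigma$. Let $\omega_\sigma$ be the uniform probability measure on it.

\begin{lem}[Symmetrization \cite{MP}]\label{lem:sym}
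For every polynomial $F(x,y)$, where $x=(x_1,\dots,x_K)$ and $y$ denotes any further variables, there is a polynomial $\bar F(s,y)$ with $\deg\bar F\le\deg F$ and
\[
\bar F(\sigma,y)=\int F(x,y)\,d\omega_\sigma(x),\qquad \sigma=0,\dots,K .
\]
\end{lem}

\begin{proof}
A monomial involving exactly $j$ of the $x_i$ has integral $\binom{\sigma}{j}/\binom Kj$.
\end{proof}

\section{Gramian Rank and Symmetric Rank}\label{sect:gap}

The upper bound follows from Macaulay's theorem \cite[Theorem 4.2.10]{BH}. We need only this special case: if the Hilbert function $H$ of a standard graded algebra satisfies $H(j)\le\binom{k+j}{j}$ for some $j\ge1$, then $H(j+1)\le\binom{k+j+1}{j+1}$.

\begin{propo}\label{prop:upper}
If $\A$ is Gramian and $\rho(\A)\le\binom{k+d}{d}$ for some $k\in\N$, then $\gr(\A)\le\binom{k+2d}{2d}$.
\end{propo}

\begin{proof}
Take a shortest Gramian decomposition. Its terms are linearly independent, since otherwise we could add a multiple of a linear relation to the weights until one of them vanishes. So the Hilbert function of its set of points in $\mathbb P^n$ has $H(2d)=\gr(\A)$. By Lemma~\ref{lem:support}, $H(d)=\rho(\A)$. Now apply Macaulay's theorem $d$ times.
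\end{proof}

For the rest of this section and in the next one we assume $K:=n(d-1)>2d$, and we put
\[
r:=N_d-n,\qquad h:=N_{2d}-nN_d+\binom n2 .
\]
A complete intersection of $n$ hypersurfaces of degree $d$ in $\mathbb P^n$ has Hilbert series $(1-t^d)^n/(1-t)^{n+1}$. Its Hilbert function therefore equals $r$ in degree $d$, equals $h$ in degree $2d$, and equals $d^n$ from degree $K$ on.

One such complete intersection is the grid $\Gamma=\{0,\dots,d-1\}^n$. Define its levels by the coordinate sum $|z|$, and let $D\subset\Gamma$ be the union of the levels
\[
d,\ d-2,\ d-4,\ \dots\qquad\text{and}\qquad K-d+1,\ K-d+3,\ \dots .
\]
The next lemma shows that $D$ is as small as a set spanning in degree $d$ can be, and yet mass on $D$ can be moved to all other points of $\Gamma$ without changing any moment of degree at most $2d$.

\begin{lem}\label{lem:grid}
There is a measure $\nu$ on $\Gamma$ that annihilates $R_{2d}$, is negative at each point of $D$, and is positive at each other point. The set $D$ has $r$ points and is independent in degree $d$. Moreover $r<h$.
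\end{lem}

\begin{proof}
Map $\{0,1\}^K$ onto $\Gamma$ by summing $n$ blocks of $d-1$ coordinates, and denote the image of $\omega_\sigma$ by $\omega_\sigma$ again. Its support is the whole level $\sigma$ of $\Gamma$. For $f\in R_{2d}$, Lemma~\ref{lem:sym} shows that $\omega_\sigma(f)$ is a polynomial in $\sigma$ of degree at most $2d$.

For $d<j\le K-d$ consider the $2d+2$ levels
\[
T_j=\{0,\dots,d\}\cup\{j\}\cup\{K-d+1,\dots,K\}.
\]
The divided difference at these nodes annihilates polynomials of degree at most $2d$. Its coefficients $c_\sigma=\prod_{\tau\in T_j\setminus\{\sigma\}}(\sigma-\tau)^{-1}$ alternate in sign. Put $\nu_j=\pm\sum_{\sigma\in T_j}c_\sigma\omega_\sigma$, with the sign that makes level $j$ positive. The negative levels are then exactly those of $D$, so $\nu=\sum_j\nu_j$ has the required properties.

The reflection $z_i\mapsto d-1-z_i$ takes the upper levels of $D$ to the levels $d-1,d-3,\dots$. Hence $|D|$ is the number of $z\in\Gamma$ with $|z|\le d$, which is $N_d-n$. If $g\in R_d$ vanishes on $D$, then $\nu(g^2)=0$ forces $g$ to vanish on $\Gamma$. So $D$ imposes $r$ conditions on $R_d$ and is independent.

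Finally, let $y\in\Gamma\setminus D$. If $\delta_y$ were a combination of the $\delta_z$, $z\in D$, on $R_{2d}$, then by Lemma~\ref{lem:support}(a) this combination would have only one term, which is impossible. Thus $h\ge r+1$.
\end{proof}

The grid carries many short relations in degree $2d$, and we remove them by a perturbation. We use the uniform position theorem \cite[Chapter III, \S1]{ACGH}: given a linear system on an irreducible nondegenerate complex projective curve, any two subsets of equal size of a general hyperplane section impose the same number of conditions on it.

\begin{propo}\label{prop:perturb}
Let $U$ be a small enough open ball around $D$ in $(\R^n)^r$. For every $D'\in U$ the following hold.
\begin{enumerate}
\item[(a)] The elements of $R_d$ vanishing on $D'$ have a basis $f_1,\dots,f_n$ whose homogenizations generate the ideal of a complete intersection $Z\supset D'$ of $d^n$ distinct points, all in $\R^n$.
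\item[(b)] There is a measure $\nu'$ on $Z$ that annihilates $R_{2d}$, is negative on $D'$, and is positive on $Z\setminus D'$. Moreover $(Z,\nu')\to(\Gamma,\nu)$ as $D'\to D$.
\end{enumerate}
For almost every $D'\in U$, any $h$ points of $Z$ are independent in degree $2d$.
\end{propo}

\begin{proof}
Since $D$ is independent in degree $d$, the polynomials in $R_d$ vanishing on $D'$ form an $n$-dimensional space with a basis close to $\prod_{j<d}(x_i-j)$, $i=1,\dots,n$. The latter system has $d^n$ simple real zeros and no zeros at infinity. Both properties persist under small real perturbations, which gives (a). The evaluation map $\R^Z\to R_{2d}^*$ has constant rank $h$, so its kernel varies continuously. Projecting $\nu$ to this kernel gives (b).

Call $D'$ \emph{good} if any $h$ points of $Z$ are independent in degree $2d$. Given $D'\in U$, Bertini's theorem lets us perturb $f_1,\dots,f_{n-1}$ so that they define a smooth irreducible curve. Then we perturb $f_n$ so that it defines a general hyperplane section of the $d$-uple embedding of this curve. Both perturbations can be real and arbitrarily small, because real open sets are Zariski dense. Some $h$ points of the new $Z$ are independent in degree $2d$, so by uniform position any $h$ points are. The points of the new $Z$ near $D'$ thus form a good tuple. The good tuples are therefore a dense semialgebraic subset of $U$, and its complement has measure zero.
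\end{proof}

\begin{lem}\label{lem:generic}
Let $D'$ be good and $W\subseteq Z$. For almost all $\lambda\in\R^W$, the functional $\sum_{z\in W}\lambda_z\delta_z$ on $R_{2d}$ has no other expression as a complex combination of fewer than $h$ point masses of $Z$.
\end{lem}

\begin{proof}
Let $S\subset Z$ with $|S|<h$. If some $z\in W$ is not in $S$, then $\delta_z$ is not in the span of $S$. The $\lambda$ for which the functional lies in this span then form a proper subspace. We exclude these finitely many subspaces. If $S\supseteq W$, then the independence of $S$ determines the coefficients.
\end{proof}

\begin{thm}\label{thm:gap}
Let $d\ge2$ and $n(d-1)>2d$. There is a Gramian tensor of order $2d$ and size $n+1$ whose symmetric rank and real rank both equal $N_d-n+1$, and whose Gramian rank equals $N_{2d}-nN_d+\binom n2$.
\end{thm}

\begin{proof}
Take a good $D'$ and a point $y\in Z\setminus D'$. Put
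\[
L=\sum_{z\in D'}\lambda_z\delta_z-\eta\,\delta_y,\qquad \lambda_z>|\nu'(z)|,\quad 0<\eta<\nu'(y),
\]
with coefficients as in Lemma~\ref{lem:generic}. Adding $\nu'$ gives a measure that represents $L$ and is positive on all of $Z$. Hence $L$ is Gramian, $\rho(L)=r$, and $\gr(L)\le h$ by Carath\'eodory's theorem.

By Lemma~\ref{lem:support}(b), every Gramian decomposition is supported on $Z$, and so is every complex decomposition of length $r$. By Lemma~\ref{lem:generic}, such a decomposition with fewer than $h$ terms would be the displayed one, which has a negative weight and $r+1$ terms. So the Gramian rank is $h$, and since $r<h$ the symmetric rank is $r+1$.
\end{proof}

\begin{example}
For quartics with $n=10$ the two ranks are $57$ and $386$. With $n=100$ they are $5052$ and $4087976$. For fixed $n\ge3$ and $d\to\infty$ their ratio tends to $2^n-n$.
\end{example}

\begin{cor}\label{cor:gap}
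Fix $d\ge2$. The largest Gramian rank of a Gramian tensor of order $2d$, of any size, with symmetric rank at most $s$ is
\[
(1+o(1))\,\frac{s^2}{\binom{2d}{d}}\qquad(s\to\infty).
\]
The same holds with the real rank or $\rho$ in place of the symmetric rank.
\end{cor}

\begin{proof}
Use Proposition~\ref{prop:upper} with the least $k$ such that $\binom{k+d}{d}\ge s$, and Theorem~\ref{thm:gap} with the largest $n$ such that $N_d-n+1\le s$. Both $k$ and $n$ are asymptotic to $(d!\,s)^{1/d}$. Since $d\ge2$ we have $nN_d=o(N_{2d})$, so both bounds are asymptotic to $(d!\,s)^2/(2d)!$.
\end{proof}

\section{Cases When the Relaxation Is Far from Minimal}

The same configurations show how badly trace minimization can fail. Their length $r=N_d-n$ lies in the range $r\le N_d-n+1$ where \cite{SS} hopes for exact recovery.

\begin{thm}\label{thm:trace}
Let $d\ge2$ and $n(d-1)>2d$. There is a nonempty open subset of $(\R^n)^r$ such that, for almost all $(z_1,\dots,z_r)$ in it and almost all positive weights, the measure $\mu_0=\sum_t\lambda_t\delta_{z_t}$ has the following properties.
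\begin{enumerate}
\item[(a)] Its tensor has $\rho=r$, and $\mu_0$ is its only complex decomposition of length $r$.
\item[(b)] $M_k(\mu_0)$ is not optimal for $(\mathcal P_k)$ for any $k\ge d+1$.
\item[(c)] For $k>n(d-1)$, every optimal matrix of $(\mathcal P_k)$ has rank at least $h$.
\end{enumerate}
\end{thm}

\begin{proof}
We have $\trace M_k(L')=L'(\Theta_k)$, where $\Theta_k=\sum_{|\alpha|\le k}x^{2\alpha}$. Put $\ell(z)=2+\sum_iz_i$ for odd $d$, and $\ell(z)=2+K-\sum_iz_i$ for even $d$. On $\Gamma$, the function $\ell$ takes its maximum $K+2$ at a single point, and this point lies in $D$. Let
\[
\psi_\epsilon(z)=(\ell(z),\epsilon z_2,\dots,\epsilon z_n).
\]
We claim that for $D'$ near $D$ and $\epsilon$ near $0$,
\begin{equation}\label{descent}
\nu'(\Theta_k\circ\psi_\epsilon)<0\qquad\text{for all }k\ge d+1 .
\end{equation}

At $D'=D$ and $\epsilon=0$, each $\nu_j(\Theta_k\circ\psi_0)$ is minus a divided difference of order $2d+1$ of $\sum_{i\le k}t^{2i}$ at positive nodes. The sign is minus because $\nu_j$ is negative at the largest node. The derivative of order $2d+1$ of this polynomial is positive for $t>0$, so \eqref{descent} holds. By continuity it holds nearby for any finite set of $k$. On a fixed small neighborhood, the left side of \eqref{descent} is also at most
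\[
-c\,(K+\tfrac74)^{2k}+C\,N_k\,(K+\tfrac54)^{2k}
\]
with constants $c,C>0$. This is negative for all large $k$, which proves the claim.

Fix a small $\epsilon>0$, shrink $U$, and replace $D'$, $Z$ and $\nu'$ by their images under the affine isomorphism $\psi_\epsilon$. Let $D'$ be good, and let $\mu_0$ be a positive measure on $D'$ with weights as in Lemma~\ref{lem:generic}. Lemmas~\ref{lem:support} and \ref{lem:generic} give (a), and they show that every other Gramian decomposition has at least $h$ terms. For small $t>0$ the measure $\mu_0+t\nu'$ is positive, and by \eqref{descent} it has smaller trace. This gives (b).

For (c), let $k>K$ and let $L'$ be feasible. If $g\in\ker M_k(L')$ has degree at most $k-2$, then $L'((x_ig)^2)=L'(g\cdot x_i^2g)=0$, so $x_ig$ is in the kernel too. Thus the kernel contains all multiples of the $f_i$ of degree at most $k-1$, and $L'$ annihilates all their multiples of degree at most $2k-1$. By Proposition~\ref{prop:perturb}(a), $L'$ agrees on $R_{2k-1}$ with a measure $\mu$ on $Z$.

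Every function on $Z$ is interpolated by $R_{k-1}$. Hence $\mu\ge0$, and $\rank M_{k-1}(L')$ is the number of atoms of $\mu$. If $|\alpha|=k$ and $g\in R_{k-1}$ agrees with $x^\alpha$ on $Z$, then
\[
0\le L'((x^\alpha-g)^2)=L'(x^{2\alpha})-\mu(x^{2\alpha}).
\]
So $\trace M_k(L')\ge\trace M_k(\mu)$. If $L'$ is optimal, then (b) implies $\mu\ne\mu_0$, and $\mu$ has at least $h$ atoms.
\end{proof}

\section{Hardness of Approximation}

We now show that, unless $\mathrm P=\mathrm{NP}$, no efficient method can tell on which side of the gap a given tensor lies.

\begin{thm}\label{thm:hard}
Fix $d\ge2$ and $\varepsilon>0$. There is a constant $C$ for which the following problem is NP-hard. The input is a rational Gramian tensor $\A$ of order $2d$ and size $n+1$, with entries bounded by $n^C$, with $M_d\succ0$, and with real rank at most $(1+\varepsilon)N_d$. The task is to distinguish between these two cases:
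\begin{enumerate}
\item[(i)] $\gr(\A)\le(1+\varepsilon)N_d$;
\item[(ii)] every Gramian tensor whose entries are within $n^{-C}$ of those of $\A$ has Gramian rank at least $(1-\varepsilon)N_{2d}$.
\end{enumerate}
\end{thm}

The idea is as follows. On a large cube $\{0,1\}^K$, mass on level $2d$ can be exchanged for mass on level $d$, at the cost of adjusting $2d$ outer levels that contain few points. This exchange reduces the number of atoms from about $\binom K{2d}$ to about $\binom Kd$. We add a few coordinates that forbid all other levels, and that allow level $d$ only for atoms which encode a large cut in a graph.

\subsection{The Construction}

It is NP-complete to decide whether a graph on $m$ vertices has a cut with at least $b$ edges \cite{GJS}. We may assume that $b$ is at most the number of edges and, by adding isolated vertices, that $m$ is large. Put
\[
\varphi(w)=2b-\sum_{\text{edges }ij}(1-w_iw_j).
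\]
On $\{\pm1\}^m$ we have $|\varphi|\le m^2$, and the cut exists if and only if $\varphi(w)\le0$ for some $w$. Let
\[
A=\binom{m+4+2d}{2d},\qquad K=A^2,\qquad n=K+m+3,
\]
and let $S_0=\{0,\dots,d-1\}\cup\{K-d+1,\dots,K\}$ be the set of outer levels. Define
\begin{align*}
g_1&=(s-d)(s-2d),\\
g_2&=(s-2d)(2s-2K+2d-1),\\
g_3&=(m^2+1)(s-d)^2-\varphi(w).
\end{align*}
For $s\in\{0,\dots,K\}$ and $w\in\{\pm1\}^m$ these are integers. All three are at least $1$ when $s\in S_0$, and
\begin{equation}\label{allowed}
g_1,g_2,g_3\ge0\iff s\in S_0\cup\{2d\},\ \text{ or }\ s=d\text{ and }\varphi(w)\le0 .
\end{equation}

Let $Y\subset\R^{m+4}$ be the set of $(s,w,u)$ with
\[
s\in\{0,\dots,K\},\qquad w\in\{\pm1\}^m,\qquad u_i^2=g_i(s,w)\quad(i=1,2,3).
\]
Let $Y_0$ be the part of $Y$ with $s\in S_0$. Let $\gamma$ be the sum, over $\sigma\in S_0$, of the uniform probability measures on the fibers $s=\sigma$. Let $\beta$ be the uniform probability measure on the fiber $s=2d$. Note that $A$ is the dimension of the space of polynomials of degree at most $2d$ in $(s,w,u)$.

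\begin{lem}\label{lem:base}
There is an integer $c$, depending only on $d$, with the following property for $\eta=K^{-c}$. If the cut exists, then $\gamma+\eta\beta$ has the same moments up to degree $2d$ as a positive measure with one atom at $s=d$ and at most $A$ further atoms, all in $Y_0$.
\end{lem}

\begin{proof}
The equations $w_j^2=1$ and $u_i^2=g_i$ show that a polynomial $F$ of degree at most $2d$ agrees on $Y$ with a sum
\[
\sum_{I\subseteq\{1,2,3\},\ J\subseteq\{1,\dots,m\}}F_{I,J}(s)\,u^Iw^J,\qquad \deg F_{I,J}\le2d-|I|-|J| .
\]
Let $c_F$ be the coefficient of $s^{2d}$ in $F_{\emptyset,\emptyset}$. Let $\pi(s)=\prod_{\sigma\in S_0}(s-\sigma)$, and let $\ell_\sigma$ be the Lagrange polynomials for the $2d$ nodes $S_0$. For $a=(s_a,w_a,u_a)\in Y$ define a function on $Y_0$ by
\[
\kappa_a(\sigma,w,u)=\ell_\sigma(s_a)\sum_{|I|+|J|\le2d}\frac{u_a^I}{u^I}\,w_a^Jw^J .
\]
On each fiber of $Y_0$, the $w_j$ and the signs of the $u_i$ are independent and uniform. Therefore
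\[
\int F\kappa_a\,d\gamma=\sum_{I,J}\sum_{\sigma\in S_0}\ell_\sigma(s_a)F_{I,J}(\sigma)\,u_a^Iw_a^J=F(a)-c_F\,\pi(s_a),
\]
where we used that interpolation at $S_0$ is exact below degree $2d$. Let $\kappa_\beta$ be the average of the $\kappa_a$ with respect to $\beta$.

If the cut exists, then by \eqref{allowed} there is a point $a\in Y$ with $s_a=d$. The number $t=\pi(2d)/\pi(d)$ is positive, since $\pi$ has no root in $[d,2d]$. Eliminating $c_F$ gives, in degree at most $2d$,
\[
\gamma+\eta\beta=\bigl(1+\eta(\kappa_\beta-t\kappa_a)\bigr)\gamma+\eta t\,\delta_a .
\]
Since $|u_i|\ge1$ on $Y_0$ and $m\le K$, we have $|\kappa_\beta-t\kappa_a|\le K^c$ for some $c$ depending only on $d$. For $\eta=K^{-c}$ the first measure on the right is nonnegative. Carath\'eodory's theorem reduces it to at most $A$ atoms.
\end{proof}

We now pass to the $n$ variables $(x,w,u)$, where $x\in\R^K$, and write $s=\sum_ix_i$. The \emph{lift} of a point $(\sigma,w,u)$ with $\sigma\in\{0,\dots,K\}$ is the measure $\omega_\sigma\otimes\delta_{(w,u)}$. We extend lifting linearly. By Lemma~\ref{lem:sym}, measures with the same moments up to degree $2d$ have lifts with the same moments up to degree $2d$.

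Let $L$ be the functional on $R_{2d}$ given by the lift of $\gamma+\eta\beta$. It is Gramian, and its moments are bounded by a power of $n$. They are rational and computable in polynomial time: symmetrize in $x$, discard the terms that are odd in some $u_i$, substitute $u_i^2=g_i$, and average each monomial over $w$.

\subsection{Short and Long Decompositions}

\begin{lem}\label{lem:short}
Put $r_0=\binom Kd+A\binom K{d-1}$. Then $\rho(L)\ge\binom Kd$, and the real rank of $L$ is at most $r_0$. If the cut exists, then $\gr(L)\le r_0$.
\end{lem}

\begin{proof}
A level in $S_0$ has at most $\binom K{d-1}$ points, so the last claim follows by lifting the measure of Lemma~\ref{lem:base}.

A polynomial of degree at most $2d$ in $(s,w,u)$ that vanishes on the $2d$ hyperplanes $s=\sigma$, $\sigma\in S_0$, is a constant multiple of $\pi$. If it also vanishes at $(d,0,0)$, it is zero. So in degree at most $2d$, the measure $\gamma+\eta\beta$ is a real combination of $\delta_{(d,0,0)}$ and at most $A$ point masses on these hyperplanes. Lifting gives the bound on the real rank.

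Finally, suppose that $g=\sum_{|T|=d}c_Tx^T$, a combination of squarefree monomials, has $L(g^2)=0$. Then $g$ vanishes on the $2d+1$ levels $S_0\cup\{2d\}$, so the symmetrization of $g^2$ is zero. Hence $g$ vanishes on level $d$, and all $c_T$ are zero.
\end{proof}

\begin{lem}\label{lem:long}
There is a constant $c'$, depending only on $d$, with the following property. If the cut does not exist, then every Gramian $L'$ whose moments are within $n^{-c'}$ of those of $L$ has $\gr(L')\ge\binom K{2d}$.
\end{lem}

\begin{proof}
For each $T\subset\{1,\dots,K\}$ of size $2d$ we show that every Gramian decomposition has an atom whose $x$-part is near the indicator vector $1_T$. The certificate is
\[
P_T(x)=x^T-q_T(x)\,(s-2d)\prod_{j=0}^{d-1}(s-j),
\]
where $q_T$ has degree at most $d-1$ and makes $P_T$ vanish on the top $d$ levels. Such a $q_T$ exists because the squarefree monomials of degree at most $d-1$ in the $1-x_i$ have a unitriangular evaluation matrix on these levels. The values to be interpolated lie in $[0,1]$, so by M\"obius inversion the coefficients of $q_T$ in this basis are at most $2^{d}$ in absolute value. The polynomial $P_T$ has degree at most $2d$. On the levels $S_0\cup\{2d\}$ it is $1$ at $1_T$ and $0$ elsewhere. Hence
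\[
L(P_T)=\eta\Big/\binom K{2d}.
\]

Write $v=(v_0,x,w,u)\in\R^{n+1}$, and homogenize $P_T$ to degree $2d$. Let $Q(v)$ be $\|v\|^{2d-4}$ times the sum of the squares of the homogenized quadrics
\[
x_i^2-x_i,\qquad w_j^2-1,\qquad u_i^2-g_i(s,w).
\]
Then $L(Q)=0$. Below, $B$ is a large enough power of $n$ and $\theta$ is a much smaller inverse power of $n$. Both exponents depend only on $d$.

Let $v$ be a unit vector with $Q(v)\le\theta^4$. Each $x_i$ is within $\theta$ of $0$ or $v_0$, and each $w_j$ is within $\theta$ of $\pm v_0$. So $(x,w)$ is coordinatewise within $\theta$ of $v_0(x^*,w^*)$ for some $x^*\in\{0,1\}^K$ and $w^*\in\{\pm1\}^m$. With $s^*=\sum_ix^*_i$ it follows that
\[
|u_i^2-v_0^2\,g_i(s^*,w^*)|\le B\theta,\qquad 1=\|v\|^2\le B(v_0^2+\theta).
\]
For small $\theta$ we get $v_0^2\ge1/(2B)$. Then $x^*$ is determined by $v$, and we call it the \emph{type} of $v$. We also get $g_i(s^*,w^*)\ge-2B^2\theta>-1$. These values are integers, hence nonnegative. As the cut does not exist, \eqref{allowed} gives $s^*\in S_0\cup\{2d\}$. If $x^*\ne1_T$, then $P_T$ vanishes at $x^*$, and so $P_T(v)\le B\theta$.

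Since $|P_T|\le B$ on the unit sphere, every unit vector that does not have type $1_T$ satisfies
\[
P_T(v)\le B\theta+B\theta^{-4}Q(v).
\]
Let the moments of $L'$ be within $\delta\le1$ of those of $L$, and take a Gramian decomposition of $L'$ with unit vectors. If none of them has type $1_T$, then
\[
B^{-1}-B\delta\le L'(P_T)\le B\theta\,L'(\|v\|^{2d})+B\theta^{-4}L'(Q)\le B^2\theta+B^2\theta^{-4}\delta .
\]
This is false if we choose first $\theta$ and then $\delta=n^{-c'}$ small enough. So all $\binom K{2d}$ types $1_T$ occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
It remains to make $M_d$ positive definite. No nonzero element of $R_d$ vanishes on $\{\alpha\in\N^n:|\alpha|\le d\}$. By Gaussian elimination we can therefore select $N_d-\rho(L)$ of these points such that no nonzero element of $\ker M_d(L)$ vanishes on all of them. Add them to $L$ with equal positive rational weights, small enough to change each moment by at most $n^{-c'}/2$. The resulting tensor $\A$ is Gramian and has $M_d\succ0$.

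By Lemma~\ref{lem:short}, the real rank of $\A$ is at most $N_d+A\binom K{d-1}$, and so is its Gramian rank if the cut exists. If the cut does not exist, then by Lemma~\ref{lem:long} every Gramian tensor within $n^{-c'}/2$ of $\A$ has Gramian rank at least $\binom K{2d}$. Since $m\le A=\sqrt K$, as $m\to\infty$ we have
\[
A\binom K{d-1}=o(N_d),\qquad \binom K{2d}=(1-o(1))N_{2d}.
\]
Finally, $n$ is polynomial in $m$, so the reduction runs in polynomial time.
\end{proof}

\begin{cor}\label{cor:ratio}
Fix $d\ge2$. On Gramian tensors of order $2d$, the number $\rho=\rank M_d$ approximates the Gramian rank within a factor $(1+o(1))\rho/\binom{2d}{d}$ as $\rho\to\infty$. Unless $\mathrm P=\mathrm{NP}$, there is no $\varepsilon>0$ for which a polynomial time algorithm achieves the factor $(1-\varepsilon)\rho/\binom{2d}{d}$ for all large $\rho$.
\end{cor}

\begin{proof}
The first claim is contained in Corollary~\ref{cor:gap}. In Theorem~\ref{thm:hard} we have $\rho=N_d$, and $N_{2d}/N_d$ is asymptotic to $N_d/\binom{2d}{d}$.
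\end{proof}

\section{Hardness of the Flat Extension Problem}

The short decompositions in Theorem~\ref{thm:hard} have slightly more than $\rho$ terms. The exact problem posed in \cite{SS} needs a different reduction.

\begin{thm}\label{thm:flat}
Fix $d\ge2$. Given a rational Gramian tensor of order $2d$, it is NP-hard to decide whether its moment matrix $M_d$ has a flat extension. It is also NP-hard to decide whether its symmetric rank equals $\rank M_d$.
\end{thm}

We use one block for each variable and one for each clause of a Boolean formula. Put $q=4^d$.

\medskip\noindent\emph{The variable block.} Split $\{\pm1\}^{2d+1}$ into its two parity classes $E$ and $O$, each of size $q$. By orthogonality of characters, their counting measures define the same functional $\Lambda$ in degree at most $2d$. Their difference spans all relations in this degree. Put
\[
\Phi(a)=2^{-d}(a^S)_{|S|\le d}\in\R^q .
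\]
The entries of $\Phi\Phi^T$ have degree at most $2d$, and $\Lambda(\Phi\Phi^T)=I$. So $\Phi(E)$ and $\Phi(O)$ are orthonormal bases.

By Lemma~\ref{lem:sym}, $\langle\Phi(a),\Phi(b)\rangle$ is a polynomial of degree at most $d$ in the Hamming distance of $a$ and $b$. It is nonzero at $0$ and vanishes at $2,4,\dots,2d$, so it has no other root. Thus $\Phi(a)\perp\Phi(b)$ if and only if $a$ and $b$ are distinct and have the same parity.

We identify $a$ with the vector $(1,a)$. Fix linearly independent $e_1,e_2\in E$ and $o_1,o_2\in O$. For example, starting from the all-ones vector, negate the coordinates in $\emptyset$, $\{3,4\}$, $\{1\}$ and $\{2\}$, respectively.

\medskip\noindent\emph{The clause block.} This block consists of the triples $(a,b,c)$ of points of the cube, identified with the vectors $(1,a)\otimes(1,b)\otimes(1,c)$. Here $\Lambda$ is given by the counting measure on $E^3$, and $\Phi(a,b,c)=\Phi(a)\otimes\Phi(b)\otimes\Phi(c)$. The four points
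\[
p_0=(e_1,e_1,e_1),\quad p_1=(e_2,o_1,o_2),\quad p_2=(o_2,e_2,o_1),\quad p_3=(o_1,o_2,e_2)
\]
are called \emph{ports}. They are linearly independent because their first factors are. Any two ports have equal parity in exactly one position, and their entries there differ. So the $\Phi(p_i)$ are orthonormal.

\medskip
Both blocks have the following properties. Up to scalars, the block is the complex zero set of real quadratic forms: all coordinates have the same square and, for a clause, the tensor has rank one. The polynomials of degree at most $d$ restrict on the block to exactly the linear functions of $\Phi$. Every measure $\mu$ on the block that represents $\Lambda$ satisfies
\begin{equation}\label{frame}
\sum_z\mu(z)\,\Phi(z)\Phi(z)^T=I .
\end{equation}

\begin{lem}\label{lem:clause}
Any three ports lie in a set whose counting measure represents $\Lambda$ and whose image under $\Phi$ is an orthonormal basis. No subset of the clause block whose image is an orthonormal basis contains all four ports.
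\end{lem}

\begin{proof}
The \emph{pattern} of a triple is its list of parities. The ports have the patterns $EEE$, $EOO$, $OEO$ and $OOE$, and the other four patterns are their opposites.

To omit $p_i$, start with the $q^3$ triples whose pattern is opposite to that of $p_i$. Their counting measure represents $\Lambda$. Each other port differs from this pattern in one position, and these three positions are distinct. For each such port, take the line of $q$ triples that agree with it in the other two positions. Replace the parity class along this line by the other class. This preserves $\Lambda$ and brings in the port. The three lines are disjoint, because two ports have different entries in the position where their parities agree. By \eqref{frame}, the resulting $q^3$ triples give an orthonormal basis.

Now let $B$ contain all four ports and have an orthonormal image. Triples with opposite patterns are not orthogonal, so $B=B_0\sqcup\dots\sqcup B_3$, where $B_i$ has the pattern of $p_i$. For $i\ne j$, consider the position where these two patterns agree. The entries of $B_i$ and those of $B_j$ in this position form disjoint nonempty subsets of one parity class. So their sizes are at most $a_{ij}q$ and $a_{ji}q$ for some $a_{ij},a_{ji}>0$ with $a_{ij}+a_{ji}=1$. Hence
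\[
|B|\le q^3\sum_{i=0}^3\prod_{j\ne i}a_{ij}.
\]
Orient the edges of the complete graph on four vertices independently, directing $ij$ towards $i$ with probability $a_{ij}$. The sum is the probability that there is a sink. Some orientation has no sink, so $|B|<q^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Satisfiability remains NP-complete when each clause involves two or three distinct variables and each literal occurs at most twice \cite{Tov}. Given such a formula, take a block $X_c$ with span $V_c$ and functional $\Lambda_c$ for each variable or clause $c$.

\emph{Gluing.} Choose a basis of $V_c$ from $X_c$ that contains $e_1,e_2,o_1,o_2$, or the four ports, respectively. For each occurrence of a variable in a clause, identify a port of the clause with one of these four points of the variable block. Use $e_1$ or $e_2$ for a positive occurrence and $o_1$ or $o_2$ for a negative one, and use no point twice. Ports that are not used in this way are \emph{idle}.

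The bases, with these identifications, form a basis of a space $V$ in which each $V_c$ is a coordinate subspace. The sum of the coordinates equals $1$ on $X=\bigcup_cX_c$, and we use it as the homogenizing coordinate. Define
\[
L=\sum_c\Lambda_c-\sum_{\text{ports }p}\delta_p .
\]
This tensor is rational and computable in polynomial time.

It is also Gramian. For a variable, represent $\Lambda_c$ by the average of the counting measures on $E$ and $O$. For a clause, take the average of two sets from Lemma~\ref{lem:clause} that omit different non-idle ports. Then each port receives total weight at least $1$.

Up to scalars, $X$ is the complex zero set of real quadratic forms. Indeed, take all products of two coordinates that lie in no common $V_c$. The graph of occurrences is simple and bipartite, so pairwise adjacent edges share a vertex. These products therefore cut out $\bigcup_cV_c$. Now add the quadrics of each block, composed with the coordinate projection onto $V_c$. They vanish on $X$, because every other block projects to zero or into the line through a shared port.

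\emph{A decomposition of length $\rho(L)$ gives a satisfying assignment.} By Lemma~\ref{lem:support}, a complex decomposition $\mu$ of this length is supported on $X$, and its support is independent in degree $d$. Each weight equals $L(f^2)$ for a real interpolation polynomial $f\in R_d$, so $\mu$ is positive.

Project the identity $\mu=L$ onto $V_c$. This shows that $\Lambda_c$ is represented by a real measure $\mu_c$ on $X_c$ that agrees with $\mu$ away from the ports. Summing over $c$ and using the independence of the ports, we get
\begin{equation}\label{ports}
\sum_{c:\ p\in X_c}\mu_c(p)=\mu(p)+1\ge1\qquad\text{for each port }p .
\end{equation}
For a clause $c$, evaluate the quadratic form \eqref{frame} at $\Phi(p)$. The other ports contribute nothing, and all remaining weights are nonnegative, so $\mu_c(p)\le1$.

By \eqref{ports}, the measure of each variable block is then nonnegative. It has weight $t$ on $E$ and $1-t$ on $O$ for some $t\in[0,1]$. If $0<t<1$, then $\mu$ has at least $2q-4>q$ atoms in this block, contrary to independence. So $t\in\{0,1\}$, and we set the variable to true when $t=1$.

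Suppose that a clause $c$ is violated. Then \eqref{ports} gives $\mu_c(p)=1$ at all four ports. By \eqref{frame}, the sum of $\mu(z)\Phi(z)\Phi(z)^T$ over the other atoms in $X_c$ is the orthogonal projection onto the complement of the $\Phi(p_i)$. These vectors $\Phi(z)$ are independent, so they form an orthonormal basis of that complement. This contradicts Lemma~\ref{lem:clause}.

\emph{A satisfying assignment gives a flat extension.} For a variable, let $B_c$ be $E$ if it is true and $O$ if it is false. For a clause, choose the port $p_c$ of a true literal. Let $B_c$ be the set from Lemma~\ref{lem:clause} that contains the other three ports, and hence not $p_c$. The sum of the counting measures on the $B_c$, minus the ports, is a positive measure $\mu$ representing $L$. Its support consists of the points of the $B_c$ that are not ports, and of the ports of true literals other than the $p_c$.

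We show that any values on this support are interpolated in degree $d$. In a clause block, $\Phi(p_c)$ is orthogonal to the images of the other ports. So it is a combination of the images of the remaining points of $B_c$. Assign to $p_c$ the same combination of their values. Now all points of $B_c$ have values for every variable $c$. These determine a linear function of $\Phi$ on that block, and thus values at the ports of false literals. Assign $0$ to the idle ports. Now all points of $B_c$ have values for every clause $c$. They determine a linear function of $\Phi$ that takes the assigned value at $p_c$.

We have found forms $f_c$ of degree $d$ on the $V_c$ that take a common value $f(p)$ at each shared port $p$. Extend them to $V$ by the coordinate projections, and let $x_p$ be the coordinate belonging to $p$. Then
\[
\sum_cf_c-\sum_{\text{shared }p}f(p)\,x_p^d
\]
restricts to $f_c$ on each $V_c$. So the support of $\mu$ is independent in degree $d$. By Lemma~\ref{lem:support}(a) it has $\rho(L)$ points, and by Theorem~\ref{thm:CF} the matrix $M_d$ has a flat extension. Conversely, a flat extension gives a decomposition of length $\rho(L)$ by the same theorem. Both decision problems are therefore equivalent to the satisfiability of the formula.
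\end{proof}

\subsection{Future Work}

Three questions remain open. First, we do not know whether Theorems~\ref{thm:hard} and \ref{thm:flat} can be merged, so that case (i) becomes $\gr(\A)=\rho(\A)$ while the gap stays quadratic. Second, Theorem~\ref{thm:trace} shows that $(\mathcal P_{d+1})$ fails on an open set, but it bounds the rank of the optimum only at orders above $n(d-1)$. The possible ranks at order $d+1$ are still to be determined. Third, our hardness results concern the worst case. They do not rule out efficient decomposition of generic tensors of rank close to $N_d$.

\section{Conclusion}

For each fixed even order of at least four, requiring positive weights can square the length of a symmetric decomposition, and the leading constant is exactly $1/\binom{2d}{d}$. Trace minimization at high order can lose this whole factor on an open set of decompositions, almost all of which are unique. In the worst case, and unless $\mathrm P=\mathrm{NP}$, no polynomial time method estimates the Gramian rank asymptotically better than the rank of the moment matrix does, and none decides whether a flat extension exists.

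\end{document}
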